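# Wide-ERM: Matching the globally optimal 0–1 loss in polynomial time with overparameterized two-layer ReLU networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Known exact algorithms for training a two-layer network with $K$ hidden neurons on $N$ points with $D$ features take time about $N^{DK}$. This paper shows that polynomial overparameterization removes $K$ from the exponent. For every fixed $D$, we give a deterministic polynomial-time algorithm for arbitrary labelled data with $B$-bit coordinates, where $B\ge\log_2N$. It returns a two-layer ReLU network of width $(KB)^{O(D)}$ that misclassifies no more points than the best two-layer ReLU or maxout network of size $K$. Nothing is assumed about margins, weights or label noise. The algorithm also competes with networks of any fixed depth, and it extends to high-dimensional data lying on a union of low-dimensional affine subspaces. A second version comes within a factor $1+\varepsilon$ of the optimum in time nearly linear in $N$. Under the standard noisy XOR conjecture, width $K^{\Omega(D)}$ is necessary for every polynomial-time algorithm.

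## 1 Introduction

Neural networks are usually trained by local methods, which give no assurance that a much better network does not exist. When mistakes are costly, one would like a model whose training error is provably as small as that of every network of a given size. Experience suggests that training becomes easier when the trained network is wider than necessary. Our work asks how much extra width makes such a guarantee attainable in polynomial time.

Without extra width, empirical risk minimization (ERM) is hard. It is NP-hard for one ReLU when the dimension is part of the input (Goel et al., 2021). For fixed dimension, Arora et al. (2018) minimize convex losses in time $2^KN^{DK}\mathrm{poly}(N,D,K)$, and Froese et al. (2022) treat concave losses. He et al. (2025) report time $O(N^{DK+1})$ for the 0–1 loss with their Deep-ICE algorithm, and use a coreset heuristic on large data sets. For deeper fixed architectures, Myrisiotis (2027) obtains an exponent linear in the number of weights. All these bounds are exponential in the size of the network. Arora et al. asked whether time polynomial in both $N$ and $K$ is possible for fixed $D$. Froese and Hertrich (2023) showed that fitting real labels with exactly $K$ neurons is NP-hard already for $D=2$.

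Existing polynomial-time methods give up something important.

- Memorization (Baum, 1988) and convex reformulation (Pilanci and Ergen, 2020) guarantee only a width linear in $N$, and such a network can fit any labels.
- The greedy methods of Lee et al. (1996) and Bach (2017) are the closest to ours. They compete with networks of bounded weight norm. For the 0–1 loss the relevant quantity is the ratio of norm to margin, which can be exponential in the number $B$ of input bits even for one ReLU.
- Geometric learners in fixed dimension (Bshouty et al., 1998) need no margin, but they neither return a two-layer network nor match the optimal loss on arbitrary labels.

To our knowledge, this paper gives the first polynomial-time algorithm that matches the optimal 0–1 loss with a two-layer ReLU network of width polynomial in $K$ and $B$. Our contributions are the following.

- **Optimal loss in polynomial time.** Wide-ERM runs in time $N^{O(D^4)}B^{O(D)}$, whatever the value of $K$. It returns a network of width $K^{O(D)}B^{2D+3}$ whose loss is at most the global optimum for size $K$ (Theorem 2). The result covers every loss that depends on finitely many output levels.
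- **A coreset version with a guarantee.** A conditional gradient method that searches only small random subsamples comes within a factor $1+\varepsilon$ of the optimum. Its width is $O(K^{2D}B^{2D+5}\varepsilon^{-3})$ and its running time is nearly linear in $N$ (Theorem 3).
- **Deep networks, unseen data and high dimensions.** Both versions compete with networks of any fixed depth while still returning two layers. They give distribution-free agnostic learning, and they apply to data of low intrinsic dimension (Corollaries 3 and 4).
- **The width has the right form.** An exponent linear in $D$ is necessary for $K$ under the noisy XOR conjecture (Theorem 4). It is unconditionally necessary for $B$ once the competing network has two hidden layers (Theorem 5).

The main new ingredient is Theorem 1. On $B$-bit data, the indicator of any simplex, however thin, is exactly a linear combination of halfspace indicators with total weight $O(B^{D+1})$. Hence every small network has a polynomial margin when it is rewritten in terms of other hyperplanes.

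Section 2 contains the algorithms. Section 2.1 gives background, Section 2.2 specifies the problem, Section 2.3 expands simplices in halfspaces, Section 2.4 constructs the search space, and Section 2.5 presents Wide-ERM. Section 3 gives the lower bounds and Section 4 concludes. All proofs are in Appendix A.

## 2 Theory

### 2.1 Theory of halfspaces

Throughout, $D\ge2$ is fixed. Constant factors, including those written $C$, may depend on $D$. Constants hidden in exponents are absolute. The data are $x_1,\dots,x_N\in\mathbb Z^D$, with $\|x_n\|_\infty\le2^B$ and $2\le N\le2^B$. Repeated points are allowed and general position is not assumed. We write $\sigma(u)=\max(0,u)$, and we put $\operatorname{sign}(u)=1$ for $u>0$ and $\operatorname{sign}(u)=-1$ otherwise.

**Halfspaces and cells.** A *halfspace* is an index set $H=\{n:\ell(x_n)>0\}$, where $\ell$ is affine and possibly constant. There are $O(N^D)$ halfspaces (Cover, 1965). They can be listed in time $N^{O(D)}B^{O(1)}$ by adding one point at a time and testing each extension with a linear program. A basic solution of that program, scaled to have integer coefficients, gives a *representative* $\ell_H$. By Cramer's rule,

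$$1\le|\ell_H(x_n)|\le2^J\quad\text{for all }n,\qquad J=O(B).\tag{1}$$

For any affine $\ell$ with integer coefficients and any $x\in\mathbb Z^D$,

$$\mathbf 1[\ell(x)>0]=\sigma(\ell(x))-\sigma(\ell(x)-1).\tag{2}$$

Thus a halfspace costs two ReLUs.

A *cell* is an intersection of $D+1$ halfspaces. There are $N^{O(D^2)}$ cells, and we fix one defining tuple for each. A halfspace $H$ *cuts* a set $S$ if $S\cap H$ and $S\setminus H$ are both nonempty.

The *variation* of a vector $y\in\mathbb R^N$ is

$$\|y\|_{\mathcal H}=\min\Big\{\sum_H|a_H|\;:\;y=\sum_Ha_H\mathbf 1_H\Big\}.$$

This is the finite-sample form of variation with respect to halfspaces (Barron, 1993; Kůrková et al., 1997). It is a norm whose unit ball is the convex hull of $\mathcal A=\{\pm\mathbf 1_H\}$. In particular $\|y\|_\infty\le\|y\|_{\mathcal H}$.

**Sampling laws.** We use three published facts.

- **(F1)** Given a set system of VC dimension $d$ on a finite set $G$, some subset of size $O((d/\xi)\log(d/\xi))$ meets every member that has more than $\xi|G|$ elements (Haussler and Welzl, 1987).
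- **(F2)** For a set system of VC dimension $d$, an independent sample of size $O(\xi^{-2}(d+\log(1/\delta)))$ estimates the probabilities of all its members to within $\xi$, with probability at least $1-\delta$ (Talagrand, 1994).
- **(F3)** Two-layer ReLU networks of width $W$ on $\mathbb R^D$ have VC dimension $O(W\log W)$ (Bartlett et al., 2019).

### 2.2 Problem specification

Our algorithms return a *two-layer ReLU network of width $W$*,

$$f(x)=\sum_{k=1}^W\alpha_k\,\sigma(\ell_k(x)),$$

where each $\ell_k$ is affine.

They compete with a much larger class. A map between Euclidean spaces is a *layer of size $K$* if there are $K$ affine functions of its input, its *tests*, such that the map is affine on every set where the signs of the tests are constant. A layer of $K$ ReLU, leaky ReLU or threshold neurons has size $K$. A layer of $k$ maxout neurons of rank $\rho$ has size $k\binom\rho2$. Let $\mathcal F(K,L)$ consist of all compositions of $L$ layers of size $K$, followed by a real affine output. The weights are arbitrary real numbers. Two-layer networks are the case $L=1$.

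For labels $t_n\in\{1,-1\}$, put

$$E_{0\text{-}1}(f)=\sum_n\mathbf 1[\operatorname{sign}f(x_n)\ne t_n],\qquad\mathrm{OPT}=\min_{g\in\mathcal F(K,L)}E_{0\text{-}1}(g).$$

More generally, fix $q\ge2$ and define the *level* of an output $u$ by

$$\operatorname{lev}(u)=\big|\{j\in\{0,\dots,q-2\}:u>j\}\big|.$$

Given an arbitrary table of rational costs $c_n(0),\dots,c_n(q-1)$, put

$$E_c(f)=\sum_nc_n(\operatorname{lev}f(x_n)).$$

The 0–1 loss is an instance with $q=2$. The task is to find a two-layer ReLU network $f$ of small width such that

$$E_c(f)\le\min_{g\in\mathcal F(K,L)}E_c(g).\tag{3}$$

### 2.3 Simplices as combinations of halfspaces

The indicator of a cell is a product of $D+1$ halfspace indicators, whereas a two-layer network can only form sums. The next theorem turns the product into a sum.

**Theorem 1.** Halfspace expansion. *Every cell $S$ satisfies $\|\mathbf 1_S\|_{\mathcal H}\le CB^{D+1}$.*

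See Appendix A.1 for the proof. We decompose the cell smoothly according to the order of magnitude of the distance to each facet. By (1), this gives $O(B^{D+1})$ pieces. Each piece is one fixed smooth bump composed with an affine map. Radon inversion writes the bump as an integral of halfspace indicators, as in Ito (1991) and Kůrková et al. (1997). Affine maps pull halfspaces back to halfspaces, so a very thin piece costs no more than a round one.

Expansions of this kind are known for threshold gates that read the individual input bits (Hansen and Podolskii, 2010). Those gates are not halfspaces of $\mathbb R^D$, so they do not give a network on the original features.

A vector of small variation is close to the output of a narrow network. The following lemma is a standard application of multiplicative weights (Freund and Schapire, 1999).

**Lemma 1.** *Suppose we are given a rational vector $y$ and an integer $M\ge\max(1,\|y\|_{\mathcal H})$. In time polynomial in $N^D$, $B$, $M$ and the length of $y$, one can compute a two-layer ReLU network $f=\mathit{sparsify}(y)$ of width $O(M^2\log N)$ with $|f(x_n)-y_n|<1/2$ for all $n$.*

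See Appendix A.2 for the proof.

### 2.4 An efficient search space of split trees

We next show that the predictions of a small network are constant on a small number of cells.

**Lemma 2.** *Given a cell $S$ and halfspaces $H_1,\dots,H_m$, one can compute in time $(mNB)^{O(D)}$ a partition $\mathit{split}(S;H_1,\dots,H_m)$ of $S$ into at most $2^{D+1}(2m+6D+2)^D$ nonempty cells. The points of each part lie in a closed simplex on which no $\ell_{H_i}$ vanishes. In particular, no $H_i$ cuts a part.*

**Corollary 1.** *For every $g\in\mathcal F(K,L)$, the vector $y_n=\operatorname{sign}g(x_n)$ satisfies*

$$\|y\|_{\mathcal H}\le(CK)^{DL}B^{D+1}.$$

*Moreover, some two-layer ReLU network of width $(CK)^{2DL}B^{2D+3}$ has the same sign as $g$ at every point of $\mathbb Z^D\cap[-2^B,2^B]^D$.*

So a superpolynomial advantage of depth in classification requires growing dimension or growing depth. These are the regimes of the approximation lower bounds of Eldan and Shamir (2016) and Telgarsky (2016).

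To match the optimum exactly, we need partitions that can be searched efficiently. Fix a sufficiently large integer $r=O(D^3)$, specified in Appendix A.3. A *split tree* of a cell $S$ is one of the following:

- a single leaf $S$; or
- a choice of $r$ halfspaces for which $\mathit{split}(S;H_1,\dots,H_r)$ has at least two parts, together with a split tree of each part.

The essential point is that $r$ does not depend on $K$.

**Lemma 3.** *For every cell $S$ and any $m\ge1$ halfspaces, $S$ has a split tree with $(Dm)^{O(D)}$ leaves, none of which is cut by these halfspaces. Consequently there is a number*

$$s=(DK)^{O(DL)}q^{O(D)}$$

*such that, for every $g\in\mathcal F(K,L)$, some split tree of $\{1,\dots,N\}$ has at most $s$ leaves and $\operatorname{lev}g(x_n)$ is constant on each leaf.*

Appendix A.3 proves these three statements. The trees adapt the point-location hierarchies of Clarkson (1987) and Meiser (1993). Dynamic programming over recursive geometric partitions, which we use next, appears in Agarwal and Suri (1998).

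### 2.5 The Wide-ERM algorithm

Let $\mathit{bestTree}(s)$ return the cheapest assignment of levels to the data that is constant on the leaves of some split tree with at most $s$ leaves. Let $\mathit{centre}$ replace each level $j$ by the number $j-\frac12$. The algorithm is

$$\mathit{WideERM}=\mathit{sparsify}\circ\mathit{centre}\circ\mathit{bestTree}(s),\tag{4}$$

with $s$ taken from Lemma 3. It never needs to find an optimal member of $\mathcal F(K,L)$.

**Theorem 2.** Optimal loss in polynomial time. *For every data set, every cost table and all $K,L\ge1$, Wide-ERM returns a two-layer ReLU network that satisfies (3) and has width*

$$O\big((DK)^{O(DL)}\,q^{O(D)}\,B^{2D+3}\big).$$

*The algorithm is deterministic. Its running time is $N^{O(D^4)}B^{O(D)}$ times a polynomial in the length of the cost table. The outputs of the network on the data lie in $(-1,q-1)$.*

See Appendix A.5 for the proof. For the 0–1 loss and $L=1$, the width is $O(K^{O(D)}B^{2D+3})$. If the coordinates have $O(\log N)$ bits, the width is polylogarithmic in $N$.

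If a factor $1+\varepsilon$ is acceptable, the tree search can be dropped. It is enough to minimize a shifted logistic loss by conditional gradient steps, in the manner of Bach (2017), and then to choose the best output bias, as in Kalai et al. (2008). Each step searches the halfspaces of a small random coreset.

**Theorem 3.** Coreset version. *For $0<\varepsilon<1$, a randomized algorithm returns a two-layer ReLU network $f$ of width at most*

$$W=(CK)^{2DL}B^{2D+5}\varepsilon^{-3}$$

*in time $N\,W^{O(1)}+W^{O(D)}$. With probability at least $0.99$, it satisfies $E_{0\text{-}1}(f)\le(1+\varepsilon)\mathrm{OPT}$.*

See Appendix A.6 for the proof. Since the loss is an integer, this version matches the optimum exactly whenever $\mathrm{OPT}<1/\varepsilon$.

**Generalization to continuous losses.** Quantizing the output gives an additive guarantee for regression.

**Corollary 2.** *Let $\lambda_1,\dots,\lambda_N:\mathbb R\to\mathbb R$ be losses that can be evaluated at rational points in polynomial time. Suppose that they are 1-Lipschitz on $[-1,1]$ and do not increase when their argument is clipped to $[-1,1]$. For fixed $L$, in time polynomial in $N$, $B$ and $1/\varepsilon$, one can find a two-layer ReLU network $f$ of width $\mathrm{poly}(K,B,1/\varepsilon)$ with*

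$$\frac1N\sum_n\lambda_n(f(x_n))\le\inf_{g\in\mathcal F(K,L)}\frac1N\sum_n\lambda_n(g(x_n))+\varepsilon.$$

After scaling, this covers the squared and absolute losses with bounded labels.

**Generalization to unseen data.** The width is small enough that the output cannot overfit a large sample.

**Corollary 3.** *Fix $L$, and consider any distribution of labelled points in $\mathbb Z^D\cap[-2^B,2^B]^D$. Using $\mathrm{poly}(K,B,1/\varepsilon,\log(1/\delta))$ samples and time, one can find a two-layer ReLU network whose error probability exceeds the best in $\mathcal F(K,L)$ by at most $\varepsilon$, with probability at least $1-\delta$.*

**Generalization to high-dimensional data.** Only the intrinsic dimension has to be fixed.

**Corollary 4.** *Suppose the data lie in $\mathbb Z^A$, for arbitrary $A$, and are contained in a union of $P$ unknown affine subspaces of dimension at most $D$. Then, with probability at least $0.98$, the guarantees of Theorem 2 or of Theorem 3 can be achieved for networks on $\mathbb R^A$, after the substitutions*

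$$D\to D+1,\qquad L\to L+1,\qquad K\to\max(K,2P),\qquad B\to B+O(\log(AN)).$$

*The additional running time is $N\,\mathrm{poly}(A,B)$.*

For example, this applies to data produced by a ReLU generator of fixed depth and polynomial size with $D$ latent coordinates. Appendix A.7 proves Corollaries 2–4.

## 3 Lower bound analysis

**Dependence on $K$.** In the *noisy $D$-XOR problem*, we are given $N$ independent uniform points $x\in\{1,\dots,m\}^D$ with labels, and we must distinguish two cases.

- In the *null* case, the labels are independent uniform signs.
- In the *planted* case, uniformly random tables $z_1,\dots,z_D:\{1,\dots,m\}\to\{1,-1\}$ are drawn. The label of $x$ is $\prod_iz_i(x^{(i)})$, flipped independently with probability $1/4$.

The *noisy XOR conjecture* states that, for fixed $D\ge3$ and $\gamma>0$ and for $N=\lceil m^{D/2-\gamma}\rceil$, no randomized polynomial-time algorithm distinguishes the cases with advantage $1/2$ for all large $m$. See Alekhnovich (2003) for the problem and Feldman et al. (2018) for evidence for the exponent $D/2$.

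**Theorem 4.** *Assume the noisy XOR conjecture, and let $D\ge3$ be odd. There is $c>0$ such that, for every $0<\delta<1$, no randomized polynomial-time algorithm returns, on every input and with probability $2/3$, a two-layer ReLU network of width $K^{D/2-\delta}\mathrm{poly}(B)$ and loss at most $\mathrm{OPT}+cN$. This holds even when $\mathrm{OPT}$ is taken over two-layer ReLU networks of width $K$ and $B=O(\log K)$.*

The reduction follows the method of Daniely et al. (2013) and Daniely (2016). It uses only the VC dimension of the output, so it equally limits the number of weights of an output of any fixed depth. Under the conjecture, Theorems 2 and 4 show that the width needed for polynomial-time training is $K^{\Theta(D)}$, up to factors polynomial in $B$.

**Dependence on $B$.**

**Theorem 5.** *Let $D\ge3$ and let $b\ge2$ be even. Label every point of $\{\pm1,\dots,\pm2^b\}^D$ by the sign of the product of its coordinates. A ReLU network with two hidden layers of at most $2D$ neurons each has zero loss. Every two-layer ReLU network with zero loss has width $\Omega(b^{D-2})$.*

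Here we may take $B=D(b+1)$. Hence the factor $B^{\Theta(D)}$ in Theorems 2 and 3 cannot be avoided for $L\ge2$, whatever the running time. Appendix A.8 proves both lower bounds.

## 4 Discussion and conclusion

In fixed dimension, a two-layer ReLU network of polynomial width can be trained in polynomial time to a 0–1 loss no larger than that of any network of a given size and fixed depth. The guarantee holds for every data set, and it carries over to unseen data. The reason is that the predictions of a small network have small variation with respect to halfspaces, even when its own weights are very large.

The results have limits. Wide-ERM returns a wider network than those it competes with, so it does not solve ERM at width exactly $K$. Its exponents are large, and we make no claim about practical speed. Theorem 4 is conditional, and for the $(1+\varepsilon)$ guarantee it leaves the exponent of $K$ between about $D/2$ and $2D$. Natural next steps are to close this gap, to reduce the exponent $O(D^4)$, and to decide whether ordinary gradient descent can achieve a similar guarantee.

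## References

- P. K. Agarwal and S. Suri. Surface approximation and geometric partitions. *SIAM Journal on Computing*, 27, 1998.
- M. Alekhnovich. More on average case vs approximation complexity. *FOCS*, 2003.
- R. Arora, A. Basu, P. Mianjy, and A. Mukherjee. Understanding deep neural networks with rectified linear units. *ICLR*, 2018.
- F. Bach. Breaking the curse of dimensionality with convex neural networks. *JMLR*, 18, 2017.
- A. R. Barron. Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Transactions on Information Theory*, 39, 1993.
- P. L. Bartlett, N. Harvey, C. Liaw, and A. Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *JMLR*, 20, 2019.
- E. B. Baum. On the capabilities of multilayer perceptrons. *Journal of Complexity*, 4, 1988.
- N. H. Bshouty, S. A. Goldman, H. D. Mathias, S. Suri, and H. Tamaki. Noise-tolerant distribution-free learning of general geometric concepts. *Journal of the ACM*, 45, 1998.
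- K. L. Clarkson. New applications of random sampling in computational geometry. *Discrete & Computational Geometry*, 2, 1987.
- T. M. Cover. Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. *IEEE Transactions on Electronic Computers*, 14, 1965.
- A. Daniely. Complexity theoretic limitations on learning halfspaces. *STOC*, 2016.
- A. Daniely, N. Linial, and S. Shalev-Shwartz. More data speeds up training time in learning halfspaces over sparse vectors. *NeurIPS*, 2013.
- R. Eldan and O. Shamir. The power of depth for feedforward neural networks. *COLT*, 2016.
- V. Feldman, W. Perkins, and S. Vempala. On the complexity of random satisfiability problems with planted solutions. *SIAM Journal on Computing*, 47, 2018.
- Y. Freund and R. E. Schapire. Adaptive game playing using multiplicative weights. *Games and Economic Behavior*, 29, 1999.
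- V. Froese and C. Hertrich. Training neural networks is NP-hard in fixed dimension. *NeurIPS*, 2023.
- V. Froese, C. Hertrich, and R. Niedermeier. The computational complexity of ReLU network training parameterized by data dimensionality. *JAIR*, 74, 2022.
- S. Goel, A. Klivans, P. Manurangsi, and D. Reichman. Tight hardness results for training depth-2 ReLU networks. *ITCS*, 2021.
- K. A. Hansen and V. V. Podolskii. Exact threshold circuits. *CCC*, 2010.
- D. Haussler and E. Welzl. ε-nets and simplex range queries. *Discrete & Computational Geometry*, 2, 1987.
- X. He, Y. Miao, and M. A. Little. Deep-ICE: The first globally optimal algorithm for minimizing 0–1 loss in two-layer ReLU and maxout networks. arXiv:2505.05740, 2025.
- Y. Ito. Representation of functions by superpositions of a step or sigmoid function and their applications to neural network theory. *Neural Networks*, 4, 1991.
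- A. T. Kalai, A. R. Klivans, Y. Mansour, and R. A. Servedio. Agnostically learning halfspaces. *SIAM Journal on Computing*, 37, 2008.
- V. Kůrková, P. C. Kainen, and V. Kreinovich. Estimates of the number of hidden units and variation with respect to half-spaces. *Neural Networks*, 10, 1997.
- W. S. Lee, P. L. Bartlett, and R. C. Williamson. Efficient agnostic learning of neural networks with bounded fan-in. *IEEE Transactions on Information Theory*, 42, 1996.
- S. Meiser. Point location in arrangements of hyperplanes. *Information and Computation*, 106, 1993.
- D. Myrisiotis. The complexity of exactly training constant-size ReLU networks. arXiv:2612.42320, 2027.
- M. Pilanci and T. Ergen. Neural networks are convex regularizers: Exact polynomial-time convex optimization formulations for two-layer networks. *ICML*, 2020.
- M. Talagrand. Sharper bounds for Gaussian and empirical processes. *Annals of Probability*, 22, 1994.
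- M. Telgarsky. Benefits of depth in neural networks. *COLT*, 2016.

## A Proofs

### A.1 Proof of the halfspace expansion (Theorem 1)

Let $S=H_0\cap\dots\cap H_D$, with representatives $\ell_0,\dots,\ell_D$.

*Step 1: dyadic decomposition.* Fix a smooth function $\chi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,\frac12]$ and $1$ on $[1,\infty)$. The function $\psi(u)=\chi(u)-\chi(u/2)$ is smooth and supported in $[\frac12,2]$. For $1\le|u|\le2^J$, telescoping gives

$$\sum_{j=0}^J\psi(2^{-j}u)=\chi(u)-\chi(2^{-J-1}u)=\mathbf 1[u>0].$$

Put $\Psi(v)=\prod_{i=0}^D\psi(v_i)$ for $v\in\mathbb R^{D+1}$. For $\mathbf j\in\{0,\dots,J\}^{D+1}$, define the affine map

$$v_{\mathbf j}(x)=\big(2^{-j_0}\ell_0(x),\dots,2^{-j_D}\ell_D(x)\big).$$

By (1), the telescoping identity applies to each $u=\ell_i(x_n)$. Multiplying over $i$ gives

$$\mathbf 1_S(n)=\sum_{\mathbf j}\Psi(v_{\mathbf j}(x_n))\qquad\text{for all }n.\tag{5}$$

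*Step 2: the bump is an integral of halfspaces.* The function $\Psi$ is smooth, has compact support, and depends only on $D$. Its Fourier transform $\hat\Psi$ is therefore a Schwartz function. Fourier inversion in polar coordinates gives

$$\Psi(v)=\int_{\mathbb S^D}g_\omega(\omega\cdot v)\,d\omega,\qquad g_\omega(u)=\frac12\int_{\mathbb R}\hat\Psi(\rho\omega)\,|\rho|^De^{2\pi i\rho u}\,d\rho.$$

Each $g_\omega$ is smooth, and it is real because $\Psi$ is real. It tends to $0$ at $\pm\infty$ by the Riemann–Lebesgue lemma.

The derivative $g_\omega'$ has Fourier transform $G_\omega(\rho)=\pi i\rho|\rho|^D\hat\Psi(\rho\omega)$. This function is continuously differentiable, and $\|G_\omega\|_2$ and $\|G_\omega'\|_2$ are bounded uniformly in $\omega$. By Plancherel's theorem, so are $\|g_\omega'\|_2$ and $\|ug_\omega'\|_2$. The Cauchy–Schwarz inequality now gives

$$\int|g_\omega'(u)|\,du\le\Big(\int\frac{du}{1+u^2}\Big)^{1/2}\Big(\int(1+u^2)\,g_\omega'(u)^2\,du\Big)^{1/2}\le C.$$

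Since $g_\omega(a)=\int g_\omega'(u)\mathbf 1[a>u]\,du$, we obtain

$$\Psi(v)=\int\mathbf 1[\omega\cdot v>u]\,d\mu(\omega,u)\qquad\text{for every }v\in\mathbb R^{D+1}.\tag{6}$$

Here $d\mu=g_\omega'(u)\,du\,d\omega$ is a signed measure whose total variation $\|\mu\|$ is finite and depends only on $D$.

*Step 3: return to the data.* Fix $\mathbf j$. For each $(\omega,u)$, the function $x\mapsto\omega\cdot v_{\mathbf j}(x)-u$ is affine, so it defines a halfspace $H(\omega,u)$. Let $a_H$ be the $\mu$-measure of the Borel set of pairs with $H(\omega,u)=H$. By (6),

$$\Psi(v_{\mathbf j}(x_n))=\sum_Ha_H\mathbf 1_H(n),\qquad\sum_H|a_H|\le\|\mu\|.$$

Summing over $\mathbf j$ in (5) gives $\|\mathbf 1_S\|_{\mathcal H}\le(J+1)^{D+1}\|\mu\|=O(B^{D+1})$. ∎

### A.2 Proof of the sparsification lemma (Lemma 1)

The vector $z=y/M$ lies in the convex hull of $\mathcal A$. For $h\in\mathcal A$, define the $2N$ numbers

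$$e_{n,\pm}(h)=\pm(h_n-z_n)\in[-2,2].$$

Put $\theta=1/(16M)$ and $T=\theta^{-2}\lceil\log_2(2N)\rceil$. Start with $2N$ weights $w_{n,\pm}=1$. In each of $T$ rounds, choose $h\in\mathcal A$ with $\sum w_{n,\pm}e_{n,\pm}(h)\le0$, and multiply each weight by $1+\theta e_{n,\pm}(h)$. Such an $h$ exists because the sum is an affine function of $h$ that vanishes at $z$. We find it by trying all halfspaces.

The total weight never increases, so every final weight is at most $2N$. Let $h^1,\dots,h^T$ be the chosen vectors. Using $\ln(1+u)\ge u-u^2$ for $|u|\le\frac12$, we get

$$\theta\sum_{k=1}^Te_{n,\pm}(h^k)-4\theta^2T\le\ln(2N)\le\theta^2T.$$

Hence $\big|\frac1T\sum_kh^k_n-z_n\big|\le5\theta$ for all $n$. The vector $\frac MT\sum_kh^k$ is therefore within $5/16$ of $y$ in every coordinate. By (2), it is the output of a two-layer ReLU network of width $2T$. All numbers involved are rational and have polynomial length. ∎

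### A.3 Proofs for split trees

**Proof of Lemma 2.** Consider the hyperplanes of the nonconstant functions among the $\ell_{H_i}$ and the $D+1$ representatives defining $S$. Add the $2D$ facet hyperplanes of the box $[-2^{B+1},2^{B+1}]^D$. This gives at most $m'=m+3D+1$ hyperplanes, and none contains a data point. Their arrangement divides the box into polytopes. Take the barycentric subdivision.

Its $D$-simplices correspond to flags $F_0\subset\dots\subset F_D$ of closed faces with $\dim F_i=i$. To encode a flag, record for each $i\ge1$ a hyperplane $h_i$ containing $F_{i-1}$ but not $F_i$, together with the side of $h_i$ on which $F_i$ lies. The affine hull of $F_{i-1}$ is $h_i\cap\dots\cap h_D$. This determines $F_0$, and the recorded sides then determine $F_1,\dots,F_D$ in turn. So there are at most $(2m')^D$ flags. The box is therefore partitioned into at most $2^{D+1}(2m')^D$ relatively open simplices.

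Each such simplex $\Delta$ lies in a single relatively open face of the arrangement. If $\Delta$ contains a data point, that face is full-dimensional. Then $\Delta$ meets none of the hyperplanes, so its data points are all in $S$ or all outside $S$. The parts of the split are the nonempty sets of the first kind.

The finitely many data points in $\Delta$ lie in a slightly smaller closed simplex $\Delta'\subseteq\Delta$, as required. To see that they form a cell, add vertices very close to $\Delta'$ until it is $D$-dimensional, and enlarge the result slightly. This gives an open $D$-simplex containing exactly the same data points.

All steps use linear algebra on the $m'$ hyperplanes and can be carried out within the stated time. ∎

**Proof of Corollary 1.** We claim that, for $i=0,\dots,L$, the data can be partitioned into at most $(CK)^{Di}$ cells, on each of which the first $i$ layers of $g$ agree with a single affine map. For $i=0$, take the whole index set.

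Given such a cell, compose the $K$ tests of the next layer with its affine map. This gives $K$ affine functions of $x$, and hence $K$ halfspaces. Apply Lemma 2 to them. On each resulting part all tests have constant sign, so the next layer also acts as a single affine map. This proves the claim.

One more split makes the sign of the output constant on each cell. Thus $y$ is a signed sum of at most $(CK)^{DL}$ cell indicators, and Theorem 1 bounds its variation.

For the second statement, take the whole grid as the data set. This changes $B$ by a constant factor. Then apply Lemma 1. ∎

**Proof of Lemma 3.** Let $G$ be the set of given halfspaces that cut $S$. If $G$ is empty, use a single leaf. Otherwise consider the subsets

$$G_{p,p'}=\{H\in G:\operatorname{sign}\ell_H(p)\ne\operatorname{sign}\ell_H(p')\},\qquad p,p'\in\mathbb R^D.$$

In the space of coefficients of $\ell_H$, each is cut out by a symmetric difference of two linear halfspaces of $\mathbb R^{D+1}$. The system therefore has VC dimension $O(D)$. Apply (F1) with $\xi=D^{-3/2}$. It gives a subset of $G$ of size $O(D^{5/2}\log D)$, and we define $r=O(D^3)$ to be an upper bound on this size. Pad the subset to exactly $r$ halfspaces and split $S$ with them.

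Consider a part and its closed simplex from Lemma 2. No chosen function changes sign on the simplex, so $|G_{p,p'}|\le\xi|G|$ for any two of its vertices. A halfspace that cuts the part has different signs at some two vertices. It therefore changes sign along one of the at most $D$ edges at a fixed vertex. Hence at most $D\xi|G|=|G|/\sqrt D$ members of $G$ cut the part. In particular, the part is not all of $S$, so the split has at least two parts.

Recurse on the parts. The depth is at most $1+2\log_Dm$, and each node has $D^{O(D)}$ children. The number of leaves is therefore $(Dm)^{O(D)}$.

For the second statement, repeat the induction in the proof of Corollary 1, attaching these trees to the current leaves in place of single splits. There are $L$ stages with $m=K$. A final stage uses the $q-1$ tests $g>0,\dots,g>q-2$, which are affine on each current leaf. The numbers of leaves multiply, which gives the stated $s$. ∎

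### A.4 Algorithms

For a nonempty cell $S$ and $j\ge1$, let $V(S,j)$ be the least cost on $S$ of a level assignment that is constant on the leaves of a split tree of $S$ with at most $j$ leaves. By the definition of split trees,

$$V(S,j)=\min\Big\{\min_{0\le a<q}\sum_{n\in S}c_n(a),\ \ \min_{H_1,\dots,H_r}\ \min_{j_1+\dots+j_k\le j}\ \sum_{i=1}^kV(S_i,j_i)\Big\}.\tag{7}$$

Here $S_1,\dots,S_k$ are the parts of $\mathit{split}(S;H_1,\dots,H_r)$, and we require $k\ge2$ and all $j_i\ge1$.

**Algorithm 1: Wide-ERM.**

1. List all halfspaces and cells. Take $s$ from Lemma 3 and replace it by $\min(s,N)$.
2. Evaluate (7) for all $j\le s$ and all nonempty cells, in order of increasing cardinality.
3. Recover levels $a_1,\dots,a_N$ attaining $V(\{1,\dots,N\},s)$, and put $y_n=a_n-\frac12$.
4. Return $\mathit{sparsify}(y)$, with $M=\lceil CqsB^{D+1}\rceil$ and $C$ from Theorem 1.

For the coreset version, let $M=\lceil(CK)^{DL}B^{D+1}\rceil$ be the bound of Corollary 1. Set

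$$\eta=\frac1{\lceil10/\varepsilon\rceil},\qquad a=\lceil\ln N\rceil,\qquad R=\frac a\eta,\qquad\Lambda=2RM,\qquad\alpha=\frac\eta{8\Lambda^2},$$

and let $\phi(u)=\ln(1+e^{R-u})$.

**Algorithm 2: Wide-ERM with coresets.**

1. Set $f=0$.
2. Repeat the following $T=\lceil(2/\alpha)\ln(N(R+1))\rceil$ times.
   - Compute the weights $w_n=|\phi'(t_nf(x_n))|$.
   - Draw $O((\Lambda/\eta)^2\log T)$ indices independently, with probabilities proportional to $w_n$.
   - Among the functions $h=\pm\mathbf 1[\ell>0]$, find one that maximizes the sum of $t_nh(x_n)$ over this sample. Use an integer representative $\ell$.
   - Replace $f$ by $(1-\alpha)f+\alpha\Lambda h$.
3. Sort the values $f(x_n)$, and return $f-\beta$ for a constant $\beta$ that minimizes the 0–1 loss.

### A.5 Correctness and complexity of Wide-ERM (Theorem 2)

*Loss and width.* Let $g\in\mathcal F(K,L)$ minimize $E_c$. A minimizer exists because there are only finitely many level assignments. By Lemma 3, the levels of $g$ are constant on the leaves of a split tree with at most $s$ leaves. Leaves are nonempty and disjoint, so capping $s$ at $N$ loses nothing. Hence

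$$\sum_nc_n(a_n)\le E_c(g).$$

The vector $y$ is a combination of at most $s$ cell indicators, with coefficients of absolute value at most $q$. Theorem 1 gives $\|y\|_{\mathcal H}\le M$. By Lemma 1, the returned network satisfies $a_n-1<f(x_n)<a_n$ for all $n$. Therefore $\operatorname{lev}f(x_n)=a_n$, which proves (3) and the bound on the outputs. The width is

$$O(M^2\log N)=O(q^2s^2B^{2D+3}).$$

*Time.* There are $N^{O(D^2)}$ cells and $N^{O(Dr)}=N^{O(D^4)}$ choices of $r$ halfspaces. Each split is computed by Lemma 2. Its parts are strictly smaller cells, so their values are already known. The minimum over $j_1,\dots,j_k$ is computed by adding one part at a time, with $O(kN^2)$ operations. Finally, $s\le N$ gives $M=O(qNB^{D+1})$, so step 4 takes time $(NB)^{O(D)}q^{O(1)}$. ∎

### A.6 Analysis of the coreset version (Theorem 3)

We may assume $\varepsilon\ge1/(2N)$, since this accuracy already forces a loss of at most $\mathrm{OPT}$. Identify functions with their vectors of values on the data, and put

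$$\Phi(f)=\sum_n\phi(t_nf_n).$$

*The loss function.* The function $\phi$ is convex and decreasing, and $\phi(u)\ge\max(0,R-u)$. Direct differentiation and the inequality $\ln(1+v)\ge v/(1+v)$ give $0\le\phi''\le|\phi'|\le\phi$. In particular $\phi(u+d)\le e^{|d|}\phi(u)$. Taylor's theorem then gives

$$\phi(u+d)\le\phi(u)+d\,\phi'(u)+2d^2\phi(u)\qquad\text{for }|d|\le1.\tag{8}$$

*A comparison point.* Let $y$ be the sign vector of an optimal member of $\mathcal F(K,L)$, and put $f^*=(R+a)y$. By Corollary 1, $\|f^*\|_{\mathcal H}\le\Lambda$. A correctly classified point contributes at most $e^{-a}\le1/N$ to $\Phi(f^*)$. A misclassified point contributes at most $2R+a+1\le2R(1+\eta)$. So

$$\Phi^*:=\Phi(f^*)\le2R(1+\eta)\mathrm{OPT}+1.\tag{9}$$

*One step.* Apply (F2) to the positively labelled and the negatively labelled parts of halfspaces, with accuracy a small constant times $\eta/\Lambda$ and failure probability $1/(200T)$ each. With probability at least $0.99$, the function $h$ chosen in every round satisfies

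$$\sum_nw_nt_nh_n\ge\max_{h'\in\mathcal A}\sum_nw_nt_nh'_n-\frac\eta\Lambda\sum_nw_n.$$

The gradient of $\Phi$ at $f$ has coordinates $-w_nt_n$, and $\sum_nw_n\le\Phi(f)$. Since $f^*/\Lambda$ lies in the convex hull of $\mathcal A$, convexity gives

$$\langle\nabla\Phi(f),\Lambda h-f\rangle\le\langle\nabla\Phi(f),f^*-f\rangle+\eta\Phi(f)\le\Phi^*-(1-\eta)\Phi(f).$$

All iterates satisfy $\|f\|_\infty\le\Lambda$, so a step changes each coordinate by at most $2\alpha\Lambda\le1$. The quadratic terms in (8) therefore sum to at most $8\alpha^2\Lambda^2\Phi(f)=\alpha\eta\Phi(f)$. The next iterate $f'$ satisfies

$$\Phi(f')\le\Phi(f)-\alpha\big((1-2\eta)\Phi(f)-\Phi^*\big).$$

Thus the positive part of $\Phi(f)-\Phi^*/(1-2\eta)$ is multiplied by at most $1-\alpha/2$ in each round. Initially $\Phi\le N(R+1)$. After $T$ rounds,

$$\Phi(f)\le\frac{\Phi^*}{1-2\eta}+1.\tag{10}$$

*The output bias.* For $\beta$ uniform in $[-R,R]$, the probability that $f-\beta$ misclassifies point $n$ is at most

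$$\frac{\max(0,R-t_nf_n)}{2R}\le\frac{\phi(t_nf_n)}{2R}.$$

Combine this with (9) and (10), using $\eta\le1/10$ and $R\ge1/\eta$. The best bias gives loss at most

$$\frac{\Phi(f)}{2R}\le(1+4\eta)\mathrm{OPT}+2\eta.$$

If $\mathrm{OPT}=0$, the right side is below $1$, so the loss is zero. Otherwise it is at most $(1+6\eta)\mathrm{OPT}\le(1+\varepsilon)\mathrm{OPT}$.

*Width and time.* By (2), the width is $2T+1=O(M^2B^3\varepsilon^{-3})$, as claimed. Each round makes one pass over the data and lists the halfspaces of a sample of size $T^{O(1)}$. The values of $f$ are rationals with $T^{O(1)}$ bits. Computing the weights to $T^{O(1)}$ bits changes the sampling distribution by much less than $\eta/\Lambda$, which the accuracy above absorbs. The total time is $NT^{O(1)}+T^{O(D)}$. ∎

### A.7 Proofs of the generalizations

**Proof of Corollary 2.** Put $q=\max(2,\lceil2/\varepsilon\rceil)$ and divide $[-1,1]$ into $q$ equal intervals. Let $c_n(j)$ be the value of $\lambda_n$ at the midpoint of interval $j$. The affine map $u\mapsto2(u+1)/q-1$ sends $[j-1,j]$ onto interval $j$, and $\mathcal F(K,L)$ is closed under affine changes of the output.

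Apply Theorem 2 and compose the result with this map. Clipping the output of a competitor does not increase its loss. Moving the clipped output to the midpoint of its interval costs at most $1/q$ per point. Moving from a midpoint to the actual output of our network also costs at most $1/q$ per point. ∎

**Proof of Corollary 3.** Draw $N$ samples and run Wide-ERM for the 0–1 loss, with $B$ replaced by $\max(B,\lceil\log_2N\rceil)$. The width is $W=\mathrm{poly}(K,B,\log N)$.

By (F2) and (F3), a polynomial $N$ makes the empirical and true errors of all width-$W$ networks agree to within $\varepsilon/2$, with probability at least $1-\delta/2$. By Hoeffding's inequality, the same holds for one fixed best member of $\mathcal F(K,L)$, which exists because the domain is finite. Now apply (3). ∎

**Proof of Corollary 4.** Replace each subspace by the affine hull of the data points it contains. Let $\Pi$ be a $(D+1)\times A$ matrix with independent entries uniform in $\{1,\dots,100(D+1)N^{D+2}\}$.

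An affinely independent set of at most $D+2$ data points remains independent under $\Pi$ unless a nonzero polynomial of degree at most $D+1$ in the entries vanishes. There are at most $N^{D+2}$ such sets. By the Schwartz–Zippel lemma, all of them remain independent with probability at least $0.99$.

In that event, $\Pi$ is injective on each subspace $F$. Moreover, a data point $x_n$ lies in $F$ exactly when $\Pi x_n\in\Pi F$. Since $\Pi F$ is a proper affine subspace of $\mathbb R^{D+1}$, some affine function $\ell_F$ vanishes on it and at no projected data point outside it.

The signs of the $2P$ functions $\pm\ell_F$ at $\Pi x_n$ identify the first subspace containing $x_n$. On that subspace, $x_n$ is an affine function of $\Pi x_n$. So a layer of size $2P$ recovers every $x_n$ from $\Pi x_n$.

Hence every network in $\mathcal F(K,L)$ on $\mathbb R^A$ has the same outputs as some member of $\mathcal F(\max(K,2P),L+1)$ on the projected data. Run either algorithm on the projected data, and compose its output with $\Pi$. The result is a two-layer ReLU network of the same width. The algorithm never has to find the subspaces. ∎

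### A.8 Proofs of the lower bounds

**Proof of Theorem 4.** For odd $D$, the correlation between the majority and the product of $D$ uniform signs has absolute value

$$\kappa=2^{1-D}\binom{D-1}{(D-1)/2}>0.$$

Put $c=\kappa/16$. Given a noisy XOR instance with $N=\lceil m^{D/2-\delta/2}\rceil$, run the supposed algorithm with $K=Dm$ and $B=\lceil\log_2N\rceil=O(\log K)$. Answer "planted" if it returns a network of the promised width with loss at most $(\frac12-2c)N$.

*Planted case.* The functions $\sigma(u-k+1)$, for $k=1,\dots,m$, form a triangular basis of the functions on $\{1,\dots,m\}$. Hence both $\pm\sum_iz_i(x^{(i)})$ are two-layer ReLU networks of width $K$.

With probability $1-o(1)$, every table $z_i$ has mean $o(1)$. The values $z_i(x^{(i)})$ are then independent and nearly uniform signs. The label noise halves the correlation, so one of the two networks has error probability

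$$\tfrac12-\tfrac\kappa4+o(1)=\tfrac12-4c+o(1).$$

By Hoeffding's inequality, $\mathrm{OPT}\le(\frac12-3c)N$ with probability $1-o(1)$. We therefore answer "planted" with probability at least $\frac23-o(1)$.

*Null case.* Every classifier has error probability $\frac12$. By (F3), networks of the promised width have VC dimension $o(N)$. By (F2), with probability $1-o(1)$ they all have loss $(\frac12-o(1))N$ or more. We answer "planted" with probability $o(1)$.

The advantage is at least $\frac23-o(1)$, contrary to the conjecture. ∎

**Proof of Theorem 5.** By (2), a first layer of $2D$ neurons counts the positive coordinates. A second layer of $D+1$ neurons computes any function of this count, including the label.

For the lower bound, let $f$ be a two-layer network with zero loss. For $u\in\{1,\dots,2^b\}^D$, put

$$\Delta f(u)=\sum_{e\in\{1,-1\}^D}e_1\cdots e_D\,f(e_1u_1,\dots,e_Du_D).$$

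Zero loss implies $\Delta f(u)>0$. So for every $u$, some neuron $\nu$ of $f$ has $\Delta\nu(u)\ne0$. It suffices to find a distribution of $u$ under which this event has probability $O(b^{2-D})$ for every fixed neuron.

Independently for each $i$, choose $j_i$ uniformly from $\{b/2,\dots,b-1\}$. Then choose $u_i$ uniformly from the integers in $[2^{j_i},2^{j_i+1})$.

Let $\nu(x)=\sigma(w_0+\sum_iw_ix^{(i)})$. If $w_i=0$ for some $i\ge1$, then $\Delta\nu=0$. Otherwise condition on the $j_i$, put $a_i=|w_i|2^{j_i}$, and renumber the coordinates so that $a_1\ge\dots\ge a_D$. The last two coordinates contribute less than $4a_{D-1}$ to the preactivation in absolute value. Suppose that

$$\Big|w_0+\sum_{i\le D-2}e_iw_iu_i\Big|>4a_{D-1}\qquad\text{for all signs }e_1,\dots,e_{D-2}.$$

Then, for each choice of these signs, $\nu$ is affine on the rectangle spanned by the last two coordinates. Its alternating sum over that rectangle vanishes, so $\Delta\nu(u)=0$.

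For fixed signs and fixed $u_2,\dots,u_D$, the displayed inequality fails for at most $8a_{D-1}/|w_1|+1$ values of $u_1$. Therefore

$$\Pr[\Delta\nu(u)\ne0\mid j_1,\dots,j_D]\le2^{D-2}\Big(\frac{8a_{D-1}}{a_1}+2^{-b/2}\Big).$$

If $a_{D-1}/a_1>2^{-k}$, then some $D-1$ of the independent numbers $\log_2|w_i|+j_i$ lie within distance $k$ of one another. This has probability at most $D\big((4k+2)/b\big)^{D-2}$. Hence

$$\mathbb E\Big[\frac{a_{D-1}}{a_1}\Big]\le\sum_{k\ge1}2^{1-k}D\Big(\frac{4k+2}b\Big)^{D-2}=O(b^{2-D}).$$

Each neuron thus has $\Delta\nu(u)\ne0$ with probability $O(b^{2-D})$. A union bound shows that the width is $\Omega(b^{D-2})$. ∎
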